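\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[Wasserstein Hessian by the chain rule]{Wasserstein Hessian by the chain rule for statistical models with one-dimensional sample space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Chen and Li for the Hessian of the squared $L^2$-Wasserstein distance in a parametric model on a compact interval. An integration by parts writes the loss as a constant plus $\int (H(F)-xF)\,dx$, where $F$ is the distribution function of the model and $H$ depends only on the target. The formula is then the chain rule. The proof uses no Kantorovich duality, envelope argument or linearized Monge--Amp\`ere equation, and it needs fewer hypotheses than the original. Uniform and empirical targets serve as examples.
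\end{abstract}

\maketitle

\section{Introduction}
Fitting a family of densities $\rho(\cdot,\theta)$ to a target $\rho^*$ by optimal transport leads to the problem
\begin{equation*}
\text{minimize}\quad R(\theta)=\frac12\big(W_2(\rho(\cdot,\theta),\rho^*)\big)^2\quad\text{over}\quad\theta\in\Theta\subset\bR^d,
\end{equation*}
where $W_2$ is the $L^2$-Wasserstein distance. To precondition gradient descent well, one wants to know the Hessian of $R$.

For the Kullback--Leibler loss, the Hessian at the true parameter is the Fisher information matrix. Chen and Li \cite{CL} found the Wasserstein counterpart on a one-dimensional sample space. Their main theorem \cite[Theorem 1]{CL} expresses $\nabla^2_\theta R$, at every $\theta$, through the optimal map and the cumulative distribution function $F(\cdot,\theta)$ of the model. At the true parameter the expression reduces to the Wasserstein metric tensor
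\begin{equation*}
G_W(\theta)=\int\frac{1}{\rho(x,\theta)}(\nabla_\theta F(x,\theta))^T\nabla_\theta F(x,\theta)\,dx,
\end{equation*}
so their natural gradient descent is asymptotically Newton's method. Their proof obtains the first derivative from Kantorovich duality and the second from the Monge--Amp\`ere equation.

In this paper, we replace both steps by one identity. If $H$ is the primitive of the quantile function of $\rho^*$, then
\begin{equation*}
R(\theta)=\text{constant}+\int\big(H(F(x,\theta))-xF(x,\theta)\big)\,dx.
\end{equation*}
The integrand depends on $\theta$ only through the number $F(x,\theta)$. The two terms of the Hessian formula are the two terms in the second derivative of a composite function.

The identity is classical in substance, and we claim only its use for this theorem, which we have not seen elsewhere. The cross term of $W_2^2$ is an $L$-functional whose score is the target's quantile function. Integrating such a functional by parts is the standard way to differentiate $L$-statistics, and we take the idea from that theory; see Boos \cite{Boos} and Serfling \cite[Chapter 8]{Serfling}. Double-integral formulas for $W_2^2$ in terms of distribution functions, as in Dall'Aglio \cite{DA} and Bobkov and Ledoux \cite{BL}, are close relatives. Among works on derivatives of $W_2^2$, Yang, Engquist, Sun and Froese \cite{YESF} compute the first variation on the line directly. Amari and Matsuda \cite{AM} derive the metric tensor by perturbing quantiles, and relate Wasserstein estimators to $L$-statistics. The second-order behavior at a target equal to the model density is also treated in \cite{LZ}\cite{MHF}. Caja-Lopez, Delgadino and Kitagawa \cite{CDK} prove a second variation formula in every dimension, using Monge--Amp\`ere regularity theory.

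Section \ref{sec:review} states the one fact about optimal transport that we need. Section \ref{sec:hessian} proves the Hessian formula and deduces the asymptotic Newton property. Section \ref{sec:examples} has two examples, section \ref{sec:comparison} compares the proof with earlier arguments, and section \ref{sec:discussion} comments on its scope.

\section{Review of Optimal Transport on the Line}\label{sec:review}
Let $\rho^*$ be a probability measure on $\bR$ with finite second moment. Denote its distribution function by $F_*$ and its quantile function by
\begin{equation*}
Q(u)=\inf\{y\colon F_*(y)\ge u\},\qquad 0<u<1.
\end{equation*}
Let $\rho$ be a positive probability density on $[a,b]$ with distribution function $F$. The monotone rearrangement $Q\circ F$ pushes $\rho$ forward to $\rho^*$, and it is the optimal map for the quadratic cost, unique up to a null set \cite[Theorems 2.5 and 2.9]{San}. Thus
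\begin{equation}\label{eq:monotone}
T(x)=Q(F(x))\quad(a<x<b),\qquad \big(W_2(\rho,\rho^*)\big)^2=\int_a^b(x-T(x))^2\rho(x)\,dx.
\end{equation}
This textbook fact is also the starting point of the proof in \cite{CL}.

\section{Wasserstein Hessian}\label{sec:hessian}
We first fix the setting, then prove the formula, and finally evaluate it at the true parameter.

\subsection{Statistical model}
Let $\Omega=[a,b]$ and let $\Theta\subset\bR^d$ be open. For each $\theta\in\Theta$, let $\rho(\cdot,\theta)$ be a continuous positive probability density on $\Omega$. Put $F(x,\theta)=\int_a^x\rho(y,\theta)\,dy$, and let $T(x,\theta)=Q(F(x,\theta))$ be the optimal map to $\rho^*$. On a function of $(x,\theta)$, a prime denotes the $x$-derivative. Gradients in $\theta$ are row vectors.

\begin{assumption}\label{as:dom}
For each $x$, the function $\rho(x,\cdot)$ is differentiable and $F(x,\cdot)$ is twice differentiable. Every point of $\Theta$ lies in an open ball $N\subset\Theta$ such that, for some $g\in L^1(\Omega)$,
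\begin{equation*}
|\nabla_\theta\rho(x,\theta)|+|\nabla^2_\theta F(x,\theta)|\le g(x)\qquad\text{on }\Omega\times N.
\end{equation*}
\end{assumption}

These bounds are the first two of the three conditions in \cite[Assumption 2]{CL}, and the densities there are smooth and positive on $\Omega$. Hence the theorem below contains \cite[Theorem 1]{CL}.

We use the bounds through the usual Leibniz rule: if $f(x,\theta)$ is integrable in $x$ and differentiable in $\theta\in N$, and $|\nabla_\theta f|$ is at most an integrable function of $x$ alone, then $\int f\,dx$ is differentiable on $N$ with gradient $\int\nabla_\theta f\,dx$.

\subsection{Hessian formula}
\begin{theorem}\label{thm:main}
Let Assumption \ref{as:dom} hold, and let $T(\cdot,\theta_0)$ have a bounded derivative on $(a,b)$ for some $\theta_0\in\Theta$. Then $R(\theta)=\frac12\big(W_2(\rho(\cdot,\theta),\rho^*)\big)^2$ is twice differentiable on $\Theta$, and
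\begin{equation}\label{eq:hessian}
\nabla^2_\theta R(\theta)=\int_\Omega(T(x,\theta)-x)\nabla^2_\theta F(x,\theta)\,dx+\int_\Omega\frac{T'(x,\theta)}{\rho(x,\theta)}(\nabla_\theta F(x,\theta))^T\nabla_\theta F(x,\theta)\,dx.
\end{equation}
\end{theorem}

\begin{proof}
The map $F(\cdot,\theta_0)$ is a $C^1$ diffeomorphism of $[a,b]$ onto $[0,1]$. So $Q=T(\cdot,\theta_0)\circ F(\cdot,\theta_0)^{-1}$ has a bounded derivative on $(0,1)$, and in particular is bounded. Put $H(u)=\int_0^uQ(v)\,dv$.

Since $\rho=F'$ and $T\rho=(H(F))'$, expanding the square in \eqref{eq:monotone} and integrating by parts gives
\begin{equation}\label{eq:local}
\begin{aligned}
R(\theta)&=\frac12\int_a^bT^2\rho\,dx-\int_a^bx\,(H(F))'\,dx+\int_a^b\frac{x^2}{2}F'\,dx\\
&=C+\int_a^b\big(H(F)-xF\big)\,dx.
\end{aligned}
\end{equation}
Here $C=\frac12\int y^2\,d\rho^*(y)-bH(1)+\frac12b^2$, because $T$ pushes $\rho$ to $\rho^*$, $F(a,\theta)=0$ and $F(b,\theta)=1$. Neither $C$ nor $H$ depends on $\theta$.

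Now differentiate \eqref{eq:local} twice:
\begin{align}
\nabla_\theta R&=\int_a^b(Q(F)-x)\nabla_\theta F\,dx,\notag\\
\nabla^2_\theta R&=\int_a^b\Big((Q(F)-x)\nabla^2_\theta F+Q'(F)(\nabla_\theta F)^T\nabla_\theta F\Big)\,dx.\label{eq:chain}
\end{align}
The Leibniz rule applies both times. Indeed, $0<F<1$ for $a<x<b$, the functions $Q$ and $Q'$ are bounded, and on $N$ we have $|\nabla_\theta F|\le\|g\|_{L^1}$ and $|\nabla^2_\theta F|\le g$. Finally $Q(F)=T$, whose $x$-derivative gives $Q'(F)=T'/\rho$. So \eqref{eq:chain} is \eqref{eq:hessian}.
\end{proof}

\begin{remark}
In \cite{CL}, $\Omega$ is called a compact region of $\bR$. If this is read as allowing finitely many disjoint intervals, the same proof works. Assumption 1 of \cite{CL} provides a solution of $-(\rho\Phi')'=\partial_{\theta_i}\rho$ with $\Phi'=0$ on $\partial\Omega$. Integrating this equation shows that the mass of each component is locally constant in $\theta$. Hence so are $F(a,\theta)$ and $F(b,\theta)$ for each component $[a,b]$, and with them the boundary terms in \eqref{eq:local}. Near any given $\theta_0$, apply the proof on each component, with $[F(a,\theta_0),F(b,\theta_0)]$ in place of $[0,1]$, and add the results.
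\end{remark}

The asymptotic Newton property \cite[Proposition 6]{CL} follows, with no hypothesis on $T'$.

\begin{proposition}\label{prop:newton}
Let Assumption \ref{as:dom} hold and let $\rho^*=\rho(\cdot,\theta^*)$ with $\theta^*\in\Theta$. Then \eqref{eq:hessian} holds on $\Theta$, and
\begin{equation*}
\lim_{\theta\to\theta^*}\nabla^2_\theta R(\theta)=\nabla^2_\theta R(\theta^*)=G_W(\theta^*).
\end{equation*}
\end{proposition}

\begin{proof}
We have $T(x,\theta^*)=x$. So Theorem \ref{thm:main} applies with $\theta_0=\theta^*$ and gives the second equality. The function $Q=F(\cdot,\theta^*)^{-1}$ is $C^1$. As $\theta\to\theta^*$ we therefore have, for each $x\in(a,b)$,
\begin{equation*}
Q(F)-x\to0,\qquad Q'(F)\to1/\rho(x,\theta^*),\qquad\nabla_\theta F\to\nabla_\theta F(x,\theta^*).
\end{equation*}
Dominated convergence in \eqref{eq:chain}, with the bounds used above, gives the limit.
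\end{proof}

\section{Examples}\label{sec:examples}
We work out \eqref{eq:local} for two targets whose $H$ is explicit. Neither is needed for Theorem \ref{thm:main}.

\subsection{Uniform distribution}
Let $\rho^*$ be uniform on $\Omega=[0,1]$. Then $H(u)=u^2/2$ and $C=1/6$, so
\begin{equation*}
R(\theta)=\frac12\int_0^1(F(x,\theta)-x)^2\,dx.
\end{equation*}
Here $T=F$ and $T'/\rho=1$, and \eqref{eq:hessian} is the familiar Hessian of a least-squares loss. Its second term, the modified preconditioner $\bar G_W$ of \cite{CL}, is the Gauss--Newton matrix.

\subsection{Empirical distribution}
Let $\rho^*=\frac1n\sum_{k=1}^n\delta_{y_k}$ with $y_1\le\dots\le y_n$, and let $\rho$ be positive and $C^2$ on $[a,b]\times\Theta$. Now $T$ is a step function, so this case lies outside Theorem \ref{thm:main}. However,
\begin{equation*}
H(u)=y_1u+\sum_{k=1}^{n-1}(y_{k+1}-y_k)\,(u-k/n)_+
\end{equation*}
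is continuous and piecewise linear, so the integration by parts in \eqref{eq:local} is still valid. Define $x_k=x_k(\theta)$ by $F(x_k,\theta)=k/n$, as in \cite{AM}. Then
\begin{equation*}
R(\theta)=C+\int_a^b(y_1-x)F\,dx+\sum_{k=1}^{n-1}(y_{k+1}-y_k)\int_{x_k}^b(F-k/n)\,dx.
\end{equation*}
By the implicit function theorem, $\nabla_\theta x_k=-(\nabla_\theta F/\rho)(x_k,\theta)$. The moving endpoints contribute nothing to the first derivative, because $F-k/n$ vanishes at $x_k$. They contribute one term each to the second:
\begin{equation*}
\nabla^2_\theta R(\theta)=\int_a^b(T-x)\nabla^2_\theta F\,dx+\sum_{k=1}^{n-1}(y_{k+1}-y_k)\,\frac{(\nabla_\theta F)^T\nabla_\theta F}{\rho}(x_k,\theta).
\end{equation*}
This is \eqref{eq:hessian} with $T'\,dx$ replaced by the measure $dT$. It can be evaluated without differentiating $T$ numerically, a step that \cite{CL} reports to be unstable for such targets.

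\section{Comparison with Earlier Proofs}\label{sec:comparison}
The proof in \cite{CL} and ours both use \eqref{eq:monotone}, an integration by parts, and two differentiations under the integral sign. The former also uses:
\begin{itemize}
\item Kantorovich duality, with the existence of an optimal potential $\phi$;
\item the relation $\phi'=2(x-T)$ between that potential and the optimal map;
\item an envelope argument, which identifies $\nabla_\theta R$ once $R$ is known to be differentiable;
\item the equation $\rho=\rho^*(T)T'$, differentiated in $\theta$ and then integrated in $x$.
\end{itemize}
None of these is needed here, and the differentiability of $R$ comes out of the computation. On an interval we also dispense with the elliptic Assumption 1 of \cite{CL}, the third condition of its Assumption 2, and all $x$-derivatives of the densities. The bound on $T'$ is needed at only one parameter value.

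There are two other direct routes on the line. Differentiating $\int(x-Q(F))^2\rho\,dx$ as it stands, as in \cite[Appendix A]{YESF}, produces $Q'$ in the first variation, and doing so again produces $Q''$. Differentiating the quantile form $\int_0^1(F^{-1}(u,\theta)-Q(u))^2\,du$ twice requires $\nabla_\theta^2F^{-1}$, which contains $\rho'$. Neither $Q''$ nor $\rho'$ occurs in \eqref{eq:hessian}, so both routes create terms that must later be cancelled. Integrating by parts first avoids them.

The second variation formula \cite[Theorem 1.4]{CDK} concerns linear perturbations of the densities. In dimension one with a fixed target, it gives the second term of \eqref{eq:hessian}. Its proof is designed for all dimensions, and rests on elliptic regularity and an implicit function theorem in H\"older spaces.

\section{Discussion}\label{sec:discussion}
On an interval, the Wasserstein loss is the integral of a fixed function of $x$ and $F(x,\theta)$. The first two derivatives of that function in $F$ are $T-x$ and $T'/\rho$, which accounts for the Hessian formula. The argument depends on the representation $T=Q\circ F$, and so on the order of the real line. It does not address higher dimensions, for which we refer to \cite{CDK}. On an unbounded sample space $Q'$ is typically unbounded, and tail conditions would be needed to justify \eqref{eq:chain}.

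\end{document}
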